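\documentclass[a4paper,journal,onecolumn,draftclsnofoot,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sd}{\Sigma\Delta}
\newcommand{\PW}{\mathrm{PW}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\begin{document}

\title{A Short Proof of the Decimation Theorem for Sigma-Delta Quantization of Bandlimited Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daubechies and Saab proved that a bandlimited function can be recovered from the decimated output of a stable $r$th order Sigma-Delta ($\sd$) quantizer with an error that is exponentially small in the bit-rate. We give a short proof. The filter that undoes the block averaging cancels exactly from the error, so the estimate of this filter, which is the main work in the original proof, is not needed. As in the original proof, the constant is uniform over decimated sampling rates of at least $c$ times the Nyquist rate, for any fixed $c>1$. The original statement omits this proviso. We show separately that it is necessary: for the greedy first-order scheme, the best constant grows like $\log\frac{1}{c-1}$ as $c\to1$.
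\end{abstract}

\section{Introduction}

An analog-to-digital converter samples a signal and replaces each sample by a symbol from a finite alphabet. A Sigma-Delta ($\sd$) converter \cite{IY} can work with just the two symbols $\pm1$, provided that it samples at a large multiple $\lambda$ of the Nyquist rate. Its output is wasteful to store, since a scheme of order $r$ spends $\lambda$ bits per Nyquist interval to guarantee an error of order $\lambda^{-r}$. The customary remedy is \emph{decimation}: one takes repeated moving averages of the bits and keeps one value per block. Daubechies and Saab \cite{DS} proved that this preserves the order of the error while lowering the cost to $O(r\log\lambda)$ bits.

This note gives a simpler proof of their theorem. We show that the error after decimation is exactly the usual $\sd$ error series, restricted to one residue class of indices and renormalized. It can therefore be bounded in the same way as the error before decimation. The whole proof is in Section~\ref{sec:proof} and uses only the three standard facts recalled next. The Appendix, which the proof does not use, determines how the constant behaves near the Nyquist rate.

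\subsection{Preliminaries}

We write $\hat F(\omega)=(2\pi)^{-1/2}\int_\R F(t)e^{-i\omega t}\,dt$. Let $\PW_\sigma$ be the space of continuous $F\in L^2(\R)$ with $\hat F=0$ outside $[-\sigma,\sigma]$. The signal class $B_\pi$ consists of the real $f\in\PW_\pi$ with $|f(t)|<1$ for all $t$.

First, if $F,H\in\PW_{\nu\pi}$, then Parseval's identity for Fourier series on $[-\nu\pi,\nu\pi]$ gives the sampling formula
\begin{equation}\label{eq:parseval}
\frac1\nu\sum_{n\in\Z}F(n/\nu)\,H(t-n/\nu)=\int_\R\hat F(\omega)\hat H(\omega)e^{i\omega t}\,d\omega .
\end{equation}

Second, fix $c>1$ and an ordinary low-pass kernel $g$, by which we mean that $\hat g$ is real, even and $C^\infty$, with
\begin{equation}\label{eq:g}
\hat g(\omega)=\frac1{\sqrt{2\pi}}\quad\text{for }|\omega|\le\pi,
\qquad
\hat g(\omega)=0\quad\text{for }|\omega|\ge c\pi .
\end{equation}
Put $K:=\|g\|_{L^1}+\|g'\|_{L^1}$, so that $K\ge\int g=1$. If $x$ lies in an interval $I$ of length $1/\nu$, then $|g(x)|\le\nu\int_I|g|+\int_I|g'|$. Summing over adjacent intervals gives
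\begin{equation}\label{eq:K}
\frac1\nu\sum_{n\in\Z}|g(t-n/\nu)|\le K\qquad(t\in\R,\ \nu\ge1).
\end{equation}

Third, Bernstein's inequality \cite[Ch.~11]{Boas} states that\footnote{A one-line substitute suffices if one does not care about the value of the constant. Every $F\in\PW_{c\pi}$ equals its convolution with $c\,g(c\,\cdot)$, so $\|F'\|_\infty\le cK\|F\|_\infty$. Using this instead of \eqref{eq:bernstein} gives the bound $\mathcal D$ in Theorem~\ref{thm:main} with $C=K^2$.}
\begin{equation}\label{eq:bernstein}
\|F'\|_\infty\le\sigma\|F\|_\infty\qquad(F\in\PW_\sigma).
\end{equation}

\subsection{$\sd$ quantization and prior work}

Let $(\Delta x)_k:=x_k-x_{k-1}$. From the samples of $f$, a one-bit $\sd$ scheme of order $r\ge1$ produces bits $q_k\in\{\pm1\}$ and states $u_k\in\R$ with
\begin{equation}\label{eq:state}
f(k/\lambda)-q_k=(\Delta^ru)_k\qquad(k\in\Z).
\end{equation}
The scheme is \emph{stable} if $\|u\|_\infty\le C_{\sd}$, where $C_{\sd}$ depends only on the scheme. The rule that selects the bits plays no other role here. The basic example is the greedy first-order scheme. It starts from $|u_0|<1$ and runs \eqref{eq:state} forward and backward, choosing each bit so that the new state lies in $[-1,1]$.

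Daubechies and DeVore \cite{DD} constructed stable schemes of every order, for inputs bounded away from $\pm1$. Their $O(\lambda^{-r})$ error bound comes from summation by parts: for $\lambda\ge c$,
\begin{equation}\label{eq:classical}
f(t)-\frac1\lambda\sum_{k\in\Z}q_k\,g(t-k/\lambda)
=\frac1\lambda\sum_{k\in\Z}u_k\,(\Delta^rg)(t-k/\lambda),
\end{equation}
where $(\Delta g)(t):=g(t)-g(t-1/\lambda)$. G\"unt\"urk \cite{G} and Deift, G\"unt\"urk and Krahmer \cite{DGK} reached exponential accuracy in $\lambda$ with families of schemes whose order grows with $\lambda$. We use Bernstein's inequality to control the dependence on $r$, as is done in \cite[Sec.~2.2]{DGK}.

Decimation by repeated averaging comes from engineering. The telescoping identity \eqref{eq:T} below underlies Hogenauer's integrator-comb filters \cite{H} and Candy's analysis \cite{Candy}, which models the quantization error as random noise. Correcting for the averaging by a second filter is also standard practice.

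The deterministic theorem is due to Daubechies and Saab \cite{DS}, and we know of no other proof of it. They divide $\hat g$ by the frequency response of the averaging to obtain a kernel $\tilde g$, and they bound the error in terms of $\|\tilde g^{(r)}\|_{L^1}$. This calls for a uniform $L^1$ bound on the inverse filter. Their Lemma~2 supplies it by means of a smooth cutoff, two integrations by parts, and bounds on two derivatives of a quotient of sines. Lin's analogues for finite frames \cite{Lin1,Lin2} likewise include a separate estimate for inverting the averaged system. We keep the kernel of \cite{DS}, apart from the cutoff, as well as the summation by parts. The new step is the cancellation that leads to \eqref{eq:error}, after which no bound on $\tilde g$ is required.

\section{Main result}

Let $\rho\ge1$ be an integer, and put $N:=2\rho+1$ and $\lambda':=\lambda/N$. The moving average $S$ and the decimated sequence $\tilde q$ are defined by
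\[
(Sx)_k:=\frac1N\sum_{j=-\rho}^{\rho}x_{k-j},
\qquad
\tilde q_n:=(S^rq)_{Nn}.
\]
Thus $\tilde q$ has $\lambda'$ entries per Nyquist interval. The hypothesis $\rho<(\lambda-1)/2$ of \cite{DS} says that $\lambda'>1$. The theorem below applies to every such $\rho$, since $c$ may be any number in $(1,\lambda']$.

\begin{theorem}\label{thm:main}
Fix $c>1$ and $g$ as in \eqref{eq:g}, and put $C:=\pi K$. Let $f\in B_\pi$ be quantized by a stable one-bit $\sd$ scheme of order $r$, and suppose that $\lambda'\ge c$.
\begin{enumerate}
\item[(i)] There is a Schwartz function $\tilde g$, depending only on $g,\lambda,\rho,r$, such that for all $t\in\R$,
\begin{equation}\label{eq:main}
\Big|f(t)-\frac1{\lambda'}\sum_{n\in\Z}\tilde q_n\,\tilde g(t-n/\lambda')\Big|
\le KC_{\sd}\Big(\frac{c\pi}{\lambda}\Big)^r
\le C_{\sd}C^r\Big(\frac{\lambda'}{\lambda}\Big)^r=:\mathcal D .
\end{equation}
\item[(ii)] The number of bits per Nyquist interval needed to encode $\tilde q$ is at most
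\[
\lambda'\log_2(N^r+1)\le\lambda'\log_2\big(2(\lambda/\lambda')^r\big)=:\mathcal R .
\]
\end{enumerate}
Hence $\mathcal D=2C_{\sd}C^r\,2^{-\mathcal R/\lambda'}$. The constant $C>1$ is determined by $g$, and does not depend on $r$, $\lambda$ or $\lambda'\in[c,\infty)$.
\end{theorem}

\begin{remark}
The bound $\mathcal D$ is that of \cite{DS}, and the first bound in \eqref{eq:main} is sharper. Without decimation, the standard bound is $\|g\|_{L^1}C_{\sd}(c\pi/\lambda)^r$ \cite[Sec.~2.2]{DGK}. Decimation therefore costs a single factor $K/\|g\|_{L^1}$ in the error bound, whatever the values of $r$, $\rho$ and $\lambda$ with $\lambda'\ge c$.
\end{remark}

\begin{remark}
The number $c$ does not appear in the statement of \cite[Theorem~1]{DS}, where $C$ is simply called independent of $\lambda'$. It does appear in the proof: \cite[Lemma~2]{DS} assumes $\lambda'>c$ for a fixed $c>1$, and its constant depends on a cutoff chosen for that $c$. The theorem has to be read in this way. If it is read as asserting one constant for all $\lambda'>1$, then it is false, by Lemma~\ref{lem:lower}. On that whole range, \eqref{eq:main} with $c=\min\{\lambda',2\}$ and the kernel of Lemma~\ref{lem:upper} bounds the error by
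\begin{equation}\label{eq:all}
A\Big(1+\ln^+\frac1{\lambda'-1}\Big)\,C_{\sd}\,\pi^r\Big(\frac{\lambda'}{\lambda}\Big)^r,
\end{equation}
where $A$ is an absolute constant and $\ln^+=\max\{\ln,0\}$.
\end{remark}

\begin{remark}
The logarithm does not affect the near-optimality of the exponent observed in \cite{DS}. Given $r$ and $N$, let $L:=\log_2(2N^r)$ and choose $\lambda$ so that $\lambda'=1+1/L$. Then $\mathcal R=L+1$, and \eqref{eq:all} is at most $4A\pi^rC_{\sd}(1+\ln\mathcal R)\,2^{-\mathcal R}$.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\begin{proof}
Let $\tau$ be the delay by one sample. It acts on sequences by $(\tau x)_k=x_{k-1}$ and on functions by $(\tau F)(t)=F(t-1/\lambda)$. Then $\Delta=1-\tau$ and $S=\frac1N\sum_{|j|\le\rho}\tau^j$ act on both, and they commute with each other and with sampling at the points $k/\lambda$.

\emph{The kernel.} On functions, $S$ multiplies the Fourier transform by
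\[
m(\omega)=\frac1N\sum_{|j|\le\rho}\cos(j\omega/\lambda).
\]
For $|\omega|\le\lambda'\pi$ we have $|j\omega/\lambda|\le\rho\pi/N<\pi/2$, so $m>0$ on the support of $\hat g$. Thus $\hat g/m^r$, extended by zero, is smooth and compactly supported. Its inverse Fourier transform is a Schwartz function $\tilde g\in\PW_{\lambda'\pi}$ with $S^r\tilde g=g$. In particular, all series below converge absolutely. By \eqref{eq:parseval} and \eqref{eq:g},
\begin{equation}\label{eq:exact}
\frac1{\lambda'}\sum_{n\in\Z}(S^rf)(n/\lambda')\,\tilde g(t-n/\lambda')
=\int_\R\hat f(\omega)\hat g(\omega)e^{i\omega t}\,d\omega=f(t).
\end{equation}

\emph{The error.} The product $S\Delta$ telescopes, so
\begin{equation}\label{eq:T}
T:=S^r\Delta^r=N^{-r}\tau^{-r\rho}(1-\tau^N)^r .
\end{equation}
Hence $T=\sum_ja_j\tau^j$ is a finite sum over indices $j\equiv-r\rho\pmod N$. Applying $S^r$ to \eqref{eq:state} gives $(S^rf)(n/\lambda')-\tilde q_n=(Tu)_{Nn}$. Let $e(t)$ be the difference inside the absolute value in \eqref{eq:main}. By \eqref{eq:exact} and the substitution $k=Nn-j$,
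\[
e(t)=\frac1{\lambda'}\sum_j\sum_{n\in\Z}a_j\,u_{Nn-j}\,\tilde g\Big(t-\frac{Nn}\lambda\Big)
=\frac1{\lambda'}\sum_{k\in r\rho+N\Z}u_k\,(T\tilde g)\Big(t-\frac k\lambda\Big).
\]
But $T\tilde g=\Delta^rS^r\tilde g=\Delta^rg$. So $\tilde g$ drops out, and we obtain the counterpart of \eqref{eq:classical}:
\begin{equation}\label{eq:error}
e=\Delta^rU,\qquad\text{where}\quad
U(t):=\frac1{\lambda'}\sum_{k\in r\rho+N\Z}u_k\,g(t-k/\lambda).
\end{equation}

\emph{The estimate.} The points $k/\lambda$ in \eqref{eq:error} have spacing $1/\lambda'$. By \eqref{eq:K}, every finite partial sum $V$ of the series for $U$ satisfies $\|V\|_\infty\le KC_{\sd}$, and clearly $V\in\PW_{c\pi}$. The operator $\Delta$ maps $\PW_{c\pi}$ to itself, and on this space \eqref{eq:bernstein} gives
\[
\|\Delta F\|_\infty\le\frac1\lambda\|F'\|_\infty\le\frac{c\pi}\lambda\|F\|_\infty .
\]
Hence $\|\Delta^rV\|_\infty\le KC_{\sd}(c\pi/\lambda)^r$. Letting $V\to U$ pointwise proves the first inequality in \eqref{eq:main}. The second follows from $K\ge1$ and $c\le\lambda'$.

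\emph{The bit-rate.} The number $N^r\tilde q_n$ is a sum of $N^r$ terms equal to $\pm1$, so it lies in a fixed set of $N^r+1\le2N^r$ integers. There are $\lambda'$ such numbers per Nyquist interval, which gives (ii). Finally, $(\lambda'/\lambda)^r=2\cdot2^{-\mathcal R/\lambda'}$ gives the formula for $\mathcal D$.
\end{proof}

\appendix

The two lemmas below describe the constant as the decimated rate approaches the Nyquist rate. Logarithmic growth is classical for the recovery of a bounded bandlimited function from unquantized samples; see Bernstein \cite{Bern} and Olevskii and Ulanovskii \cite{OU}. The first lemma uses a smooth kernel of de la Vall\'ee Poussin type.

\begin{lemma}\label{lem:upper}
There is an absolute constant $A$ such that, for every $c\in(1,2]$, some kernel $g$ as in \eqref{eq:g} has $K\le A\big(1+\ln\frac1{c-1}\big)$.
\end{lemma}

\begin{proof}
Fix a real, even Schwartz function $\phi$ with $\phi(0)=1$ and with $\hat\phi$ supported in $[-1,1]$. Put $a=\pi(c+1)/2$, $b=\pi(c-1)/2$ and
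\[
g(t)=\phi(bt)\,\frac{\sin at}{\pi t}.
\]
Then $\hat g$ is the convolution of $(2\pi)^{-1/2}\mathbf 1_{[-a,a]}$ with a smooth function of integral $1$ supported in $[-b,b]$. Since $a-b=\pi$ and $a+b=c\pi$, it satisfies \eqref{eq:g}. Since $a,b\le3\pi/2$, the function $|g|+|g'|$ is at most an absolute constant times $(1+|t|)^{-1}(1+b|t|)^{-1}$. Integrating gives the claim.
\end{proof}

The second lemma constructs an input that the decimated bits cannot distinguish from zero. It adapts the classical example of the bounded series $\sum_j j^{-1}\sin jx$, whose conjugate series is unbounded.

\begin{lemma}\label{lem:lower}
Let $\rho\ge1$ and $1<\lambda'<\pi/(\pi-1)$, and put $\delta:=\pi(1-1/\lambda')\in(0,1)$. There is an $f\in B_\pi$ for which the greedy first-order scheme with $u_0=\frac12$ produces the same sequence $\tilde q$ as for the zero input, and for which
\begin{equation}\label{eq:lower}
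\sup_{t\in\R}\Big|f(t)-\frac1{\lambda'}\sum_{n\in\Z}\tilde q_n\,\tilde g(t-n/\lambda')\Big|
\ge\min\Big\{\frac14,\ \frac{\ln(1/\delta)}{16N}\Big\}
\end{equation}
whenever $\tilde g$ is a function for which the series converges in both directions at every $t$. The function $\tilde g$ may depend on $f$.
\end{lemma}

For this scheme $r=1$ and $C_{\sd}=1$, so $\mathcal D=C/N$. Taking $N$ large in \eqref{eq:lower} shows that any constant valid at the rate $\lambda'$ satisfies $C\ge\frac1{16}\ln(1/\delta)$. Together with Theorem~\ref{thm:main} and Lemma~\ref{lem:upper}, this shows that the best constant for this scheme on the range $\lambda'\ge c$ has order $\ln\frac1{c-1}$ as $c\to1$.

\begin{proof}
Define
\[
G(t):=\int_\delta^1\cos\big((\pi-s)\lambda't\big)\,\frac{ds}s,
\qquad
F(t):=G\Big(t+\frac1{2\lambda}\Big)-G\Big(t-\frac1{2\lambda}\Big).
\]
Since $(\pi-\delta)\lambda'=\pi$, both functions lie in $\PW_\pi$, and so they tend to $0$ at infinity. For $y\ge0$, the sine integral $\int_0^y s^{-1}\sin s\,ds$ lies in $[0,2)$. Therefore
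\begin{equation}\label{eq:small}
|G(x/\lambda')|=\Big|\int_\delta^1\frac{\sin sx}s\,ds\Big|<2
\qquad(x\in\Z+\tfrac12).
\end{equation}
On the other hand, $\cos\frac s2\ge\frac78$ and $\sin\frac{\pi-s}{2N}\ge\frac{\pi-1}{\pi N}\ge\frac2{3N}$ for $0\le s\le1$, so
\[
\Big|F\Big(\frac1{2\lambda'}\Big)\Big|
=2\int_\delta^1\cos\frac s2\,\sin\frac{\pi-s}{2N}\,\frac{ds}s
\ge\frac{\ln(1/\delta)}N .
\]
Let $\varepsilon:=\min\{1/8,\,1/(2\|F\|_\infty)\}$ and $H(t):=\varepsilon G(t-M/\lambda')$, where the integer $M$ is so large that $|H(\frac1{2\lambda})|<\frac14$. Take $f(t):=\varepsilon F(t-M/\lambda')$. Then $f\in B_\pi$ and
\begin{equation}\label{eq:large}
\|f\|_\infty\ge\min\Big\{\frac12,\ \frac{\ln(1/\delta)}{8N}\Big\}.
\end{equation}

To compute $\tilde q$, put
\[
w_k:=H\Big(\frac{k+1/2}\lambda\Big)-H\Big(\frac1{2\lambda}\Big),
\qquad z_k:=u_k-w_k .
\]
Then $(\Delta w)_k=f(k/\lambda)$, so $\Delta z=-q$ by \eqref{eq:state}. Since $z_0=\frac12$ and each $q_k$ is odd, $z_k\equiv(-1)^k/2\pmod2$ for all $k$.

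If $k=Nn+\rho$, then $(k+\frac12)/\lambda=(n+\frac12)/\lambda'$, and \eqref{eq:small} gives $|w_k|<\frac12$. As $|u_k|\le1$, we get $|z_k|<\frac32$, which forces $z_k=(-1)^k/2=(-1)^{n+\rho}/2$. Summing $q=-\Delta z$ over a block yields
\[
N\tilde q_n=z_{N(n-1)+\rho}-z_{Nn+\rho}=(-1)^{n+\rho+1}.
\]
The same computation with $w=0$ gives this sequence for the zero input.

Since $\tilde q$ has period $2$, the sum in \eqref{eq:lower} has period $2/\lambda'$ in $t$. If $E$ denotes the left side of \eqref{eq:lower}, it follows that $|f(t)-f(t+2j/\lambda')|\le2E$ for all $t\in\R$ and $j\in\Z$. Letting $j\to\infty$ gives $\|f\|_\infty\le2E$, and \eqref{eq:large} completes the proof.
\end{proof}

\end{document}
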